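\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\jtoi}{{j\to i}}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\wss}{\omega^{\mathrm{ss}}}
\newcommand{\betass}{\beta^{\mathrm{ss}}}
\newcommand{\betaoff}{\beta^{\mathrm{off}}}
\newcommand{\lmax}{l^{\max}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\Qh}{Q^{\#}}

\begin{document}

\title{A Short Proof of Buffer Occupancy Convergence\\ in the bittide Fluid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bittide network, each node steers its clock using the occupancies of
the buffers on its incoming links. Lall and Spalink showed that these
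occupancies converge, and computed the limit, for a fluid model with a
positive proportional gain, constant link latencies, and a strongly
connected graph. Their proof constructs a relative equilibrium and then
quotes a stability theorem for delayed consensus. We give a short,
self-contained proof under the same assumptions. A single exponential
rescaling makes the frequency dynamics monotone, which shows that the
frequencies converge. The formula for the limit then follows from a linear
identity which the occupancies satisfy at every instant. The argument uses
only elementary calculus and linear algebra, and gives an explicit
exponential rate.
\end{abstract}

\section{Introduction}

The bittide mechanism lets a network of machines compute in lockstep
without a shared clock~\cite{spalink,bms,ls}. Frames arriving at a machine
wait in a buffer until its local clock consumes them, and the machine
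speeds up or slows down according to how full its buffers are. The level at
which a buffer settles determines both the memory it needs and the delay it
adds.

Lall and Spalink~\cite[Theorem~3]{main} determined this level for the fluid
model, in which control is proportional and continuous in time, latencies
are constant, and the graph is strongly connected. They first use a rank
argument to construct a solution whose clock phases grow linearly. The
deviation from that solution obeys a consensus equation with delays. They
then invoke the stability theory of this equation~\cite{schmidt,somarakis},
which carries the analytic difficulty of the result.

This paper proves the same theorem from two short lemmas. The first shows
that the frequencies converge to a common value. Its proof rests on one
observation: the gap between a frequency and a lower bound for the initial
frequencies, multiplied by $e^{\alpha t}$ for a suitable $\alpha$, increases
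both in time and along the edges of the graph. The second lemma expresses
the occupancies, at all times, in terms of the frequencies and the number
of frames on the links. The steady-state formula is the limit of this
expression. No reference solution, Lyapunov functional, invariance
principle, or characteristic equation is needed, and no stability result is
quoted. The theorem belongs to Lall and Spalink, and the first lemma is a
known fact whose proof here condenses a classical contraction strategy.
Section~\ref{sec:related} gives the sources.

\section{Notation}

We keep the notation of~\cite{main}. The directed graph $\mathcal G$ has
nodes $1,\dots,n$ and $m\geq1$ edges, and $\din_i$ edges enter node $i$.
Column $e$ of $S\in\R^{n\times m}$ is the unit vector of the source of edge
$e$, and column $e$ of $D\in\R^{n\times m}$ is the unit vector of its
destination. Put
\[
  B=S-D,\qquad Q=DB^\tp .
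\]
Thus $(Qx)_i=\sum_{j\mid\jtoi}(x_j-x_i)$, and the all-ones vector satisfies
$B^\tp\one=0$. We write $\Qh$ for an arbitrary generalized inverse of $Q$,
that is, any matrix with $Q\Qh Q=Q$. When $\mathcal G$ is strongly
connected, $z$ denotes the positive vector with $z^\tp Q=0$ and
$z^\tp\one=1$, given by the Perron--Frobenius theorem.

\section{Modeling}

\subsection{Fluid model}

Node $i$ has clock phase $\theta_i$ and uncontrolled frequency $\wu_i$. The
edge $\jtoi$ has physical latency $l_\jtoi$ and logical latency
$\lambda_\jtoi$, and ends in a buffer with occupancy $\beta_\jtoi$. With
gain $k$ and buffer offsets $\betaoff\in\R^m$, the fluid model
of~\cite{main} is\footnote{Equation~(2) of~\cite{main} retains the floor
symbols of the quantized model. The fluid model, as defined just before
that equation and used in the proofs there, has none.}
\begin{equation}\label{eqn:model}
\begin{aligned}
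  \dot\theta(t)=\omega(t)&=\wu+kD\bigl(\beta(t)-\betaoff\bigr),\\
  \beta_\jtoi(t)&=\theta_j(t-l_\jtoi)-\theta_i(t)+\lambda_\jtoi .
\end{aligned}
\end{equation}
Let $\lmax$ be the largest physical latency. A solution is a continuous
function $\theta$ on $[-\lmax,\infty)$ satisfying the differential equation
for $t>0$. Its history on $[-\lmax,0]$ is arbitrary. The formulas
in~\eqref{eqn:model} define the occupancy $\beta$ and the frequency $\omega$
as continuous functions on $[0,\infty)$.

\begin{defn}
The parameters are \emph{admissible} when $\mathcal G$ is strongly
connected, $k>0$, every $l_e\geq0$, and every $\wu_i>0$.
\end{defn}

Let $L$ be the diagonal matrix of physical latencies. The limit is stated
in terms of
\[
  v=\wu+kD(\lambda-\betaoff),\qquad
  X=I+kDLS^\tp,\qquad
  H=\frac{\one z^\tp}{z^\tp X\one},\qquad
  Y=B^\tp\Qh D-I .
\]
Since $X\one\geq\one$ entrywise, the denominator of $H$ is positive. The
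only properties of $H$ that we use are $HQ=0$ and $HX\one=\one$.

\subsection{Limiting behavior}

For $t>\lmax$ we may differentiate the expression for $\omega$
in~\eqref{eqn:model}. This shows that $x(t)=\omega(t+\lmax)$ is a continuous
function on $[-\lmax,\infty)$ satisfying
\begin{equation}\label{eqn:consensus}
  \dot x_i(t)=k\sum_{j\mid\jtoi}\bigl(x_j(t-l_\jtoi)-x_i(t)\bigr)
  \qquad\text{for } t>0 .
\end{equation}

\begin{lem}\label{lem:consensus}
For admissible parameters, every continuous $x:[-\lmax,\infty)\to\R^n$
satisfying~\eqref{eqn:consensus} converges exponentially to a multiple of
$\one$.
\end{lem}

\begin{proof}
Set $\alpha=k\max_i\din_i$, $h=\lmax+1/k$, $T=nh$ and
$\delta=e^{-\alpha T}$. Say that an open interval \emph{traps} $x$ at time
$s$ if it contains $x_i(t)$ for all $i$ and all $t\in[s-\lmax,s]$. Choose a
bounded interval $(a,b)$ which traps $x$ at time $0$, and let
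$y_i(t)=e^{\alpha t}(x_i(t)-a)$. Then for $t>0$
\begin{equation}\label{eqn:y}
  \dot y_i(t)=(\alpha-k\din_i)\,y_i(t)
  +k\sum_{j\mid\jtoi}e^{\alpha l_\jtoi}\,y_j(t-l_\jtoi).
\end{equation}

\emph{$y$ increases in time.} The coefficients in~\eqref{eqn:y} are
nonnegative and not all zero, and $y$ is positive on $[-\lmax,0]$. All
components therefore increase from time $0$ until one of them first
vanishes, so none ever vanishes. Hence each $y_i$ is positive and strictly
increasing on $[0,\infty)$.

\emph{$y$ increases along edges.} Let $\jtoi$ be an edge and $t\geq0$.
By~\eqref{eqn:y} we have $\dot y_i\geq k\,y_j(t)$ on the interval
$(t+\lmax,t+h)$, whose length is $1/k$. Hence $y_i(t+h)\geq y_j(t)$.

Every node is reached from node $1$ by at most $n-1$ edges, so
$y_i(t)>y_1(0)$ for all $i$ and all $t>(n-1)h$. Since $T-\lmax>(n-1)h$, this
gives
\[
  x_i(t)>a+\delta\bigl(x_1(0)-a\bigr)\qquad\text{for }t\in[T-\lmax,T].
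\]
The same argument applied to $-x$ gives $x_i(t)<b-\delta(b-x_1(0))$ for
these $t$. Thus every $x_i$ stays in $(a,b)$ forever, and a subinterval of
length $(1-\delta)(b-a)$ traps $x$ at time $T$. Repeating from times
$T,2T,\dots$ produces nested intervals, the $N$th of which has length
$(1-\delta)^N(b-a)$ and contains every $x_i(t)$ with $t\geq NT$. Their
closures meet in a point $\bar x$, and
$|x_i(t)-\bar x|\leq(1-\delta)^{\lfloor t/T\rfloor}(b-a)$ for all $t\geq0$.
\end{proof}

A vector in the null space of $Q$ is a constant solution
of~\eqref{eqn:consensus}, and so is a multiple of $\one$. This applies to
each column of $\Qh Q-I$, and since $B^\tp\one=0$ we obtain
\begin{equation}\label{eqn:ginv}
  B^\tp\Qh Q=B^\tp .
\end{equation}

\section{Limiting buffer occupancy}

The number of frames on the physical link $\jtoi$ is
$\gamma_\jtoi(t)=\theta_j(t)-\theta_j(t-l_\jtoi)$. With this notation, at
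each time $t\geq0$ the model reads
\begin{equation}\label{eqn:static}
  \beta=\lambda+B^\tp\theta-\gamma,\qquad
  \omega=\wu+kD(\beta-\betaoff).
\end{equation}
These are linear equations in four vectors, and the phases can be
eliminated from them.

\begin{lem}\label{lem:identity}
For admissible parameters, any $\theta,\omega\in\R^n$ and
$\beta,\gamma\in\R^m$ satisfying~\eqref{eqn:static} also satisfy
\begin{align}
  Hv&=H(\omega+kD\gamma),\label{eqn:conserved}\\
  \beta&=\lambda+Y\gamma+k^{-1}B^\tp\Qh(\omega-v).\label{eqn:identity}
\end{align}
\end{lem}

\begin{proof}
Substituting the first equation of~\eqref{eqn:static} into the second gives
$kQ\theta=\omega+kD\gamma-v$. Multiplying by $H$
gives~\eqref{eqn:conserved}. Multiplying instead by $k^{-1}B^\tp\Qh$ and
using~\eqref{eqn:ginv} gives
$B^\tp\theta=B^\tp\Qh D\gamma+k^{-1}B^\tp\Qh(\omega-v)$, and adding
$\lambda-\gamma$ gives~\eqref{eqn:identity}.
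\end{proof}

The main result, Theorem~3 of~\cite{main}, follows by letting $t\to\infty$.

\begin{thm}\label{thm:main}
For admissible parameters and every solution of~\eqref{eqn:model}, the
frequency $\omega(t)$ converges exponentially to $\wss=Hv$, and the
occupancy $\beta(t)$ converges exponentially to
\[
  \betass=\lambda+YLS^\tp Hv+k^{-1}B^\tp\Qh(H-I)v .
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:consensus}, $\omega(t)$ converges exponentially to some
multiple $\wss$ of $\one$. For $t\geq\lmax$, the quantity $\gamma_\jtoi(t)$
is the integral of $\omega_j$ over $[t-l_\jtoi,t]$, so $\gamma(t)$ converges
to $LS^\tp\wss$ at the same rate. In the limit, \eqref{eqn:conserved}
becomes $Hv=HX\wss=\wss$. Substituting the limits $\omega\to Hv$ and
$\gamma\to LS^\tp Hv$ into~\eqref{eqn:identity} completes the proof.
\end{proof}

With $T$ and $\delta$ as in the proof of Lemma~\ref{lem:consensus}, both
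errors are $O((1-\delta)^{t/T})$. We make no claim that this rate is sharp.

\paragraph{Rooted graphs.}
The proof needs only paths from one node to all the others, together with a
vector $z\geq0$ satisfying $z^\tp Q=0$ and $z^\tp\one=1$. Such a vector
exists for every graph, as a stationary distribution of the Markov chain
with generator $Q$. Theorem~\ref{thm:main} therefore remains true, with this
$z$, if strong connectivity is weakened to the existence of a node from
which every node can be reached.

\subsection{Steady initial conditions}

Suppose that the clocks run freely until time $0$, when their phases are
$\theta^0$, and that the offsets are set to the occupancies at that moment.
Then
\begin{equation}\label{eqn:steady}
  \betaoff=\lambda+B^\tp\theta^0-LS^\tp\wu ,
\end{equation}
which is the definition of \emph{steady initial conditions} in~\cite{main}.
Lemma~\ref{lem:identity} also shortens the calculation for this case, and
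gives the answer in factored form.

\begin{cor}
If the parameters are admissible and satisfy~\eqref{eqn:steady}, then
$\wss=HX\wu$ and
\[
  \betass-\betaoff=\bigl(YLS^\tp+k^{-1}B^\tp\Qh\bigr)(\wss-\wu).
\]
\end{cor}

\begin{proof}
The vectors $(\theta,\omega,\beta,\gamma)=(\theta^0,\wu,\betaoff,LS^\tp\wu)$
satisfy~\eqref{eqn:static}. For them, \eqref{eqn:conserved} says that
$Hv=HX\wu$, and~\eqref{eqn:identity} says that
$\betaoff=\lambda+YLS^\tp\wu+k^{-1}B^\tp\Qh(\wu-v)$. Subtract this from the
formula for $\betass$.
\end{proof}

So the total drift of the buffers is a fixed linear function of the total
change in frequency. Expanding with
$k^{-1}B^\tp\Qh X=k^{-1}B^\tp\Qh+(Y+I)LS^\tp$ recovers Theorem~4
of~\cite{main}.

\section{Related work}\label{sec:related}

The bittide mechanism originates in~\cite{spalink} and is modeled
in~\cite{bms,ls}. The limiting occupancy was found without latencies
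in~\cite{reframing}, and with them in~\cite{main}, which is the closest work
to this one. Mutual synchronization of oscillators over delayed links is
much older, and was studied for telephone networks by Gersho and
Karafin~\cite{gersho} and by Karnaugh~\cite{karnaugh}. The frequency part of
Theorem~\ref{thm:main}, including exponential convergence and the extension
to rooted graphs, was proved for continuously differentiable histories by
Scutari, Barbarossa and Pescosolido~\cite{scutari}.
Equation~\eqref{eqn:conserved} is the usual conserved quantity of delayed
consensus.

Lemma~\ref{lem:consensus} and its variants have many proofs. Those cited for
it in~\cite{main} use Lyapunov--Razumikhin functions~\cite{schmidt} and
fixed-point theory~\cite{somarakis}. Spectral proofs~\cite{scutari,atay}
locate the characteristic roots and rely on the theory of linear delay
equations to pass from roots to solutions. Passivity arguments in the style
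of Chopra and Spong~\cite{chopra} construct a quadratic Lyapunov--Krasovskii
functional, and then need a Barbalat-type step to turn an integral bound
into convergence.

Our proof belongs to the family which tracks the largest and smallest values
over a moving window. This idea goes back to Doeblin's argument for Markov
chains, and appears for consensus with delays
in~\cite{tsitsiklis,moreau,proskurnikov,haskovec,cicolani}. The nearest
version is that of Cicolani, Continelli and Pignotti~\cite{cicolani}, who
treat a more general nonlinear and time-varying model. They first prove that
the initial range is invariant, and then carry a Gr\"onwall estimate along a
path, updating its constants at each edge. Multiplication by $e^{\alpha t}$
is also standard, as the usual way to make a Metzler matrix nonnegative. The
economy here comes from applying it once to the whole network. Invariance is
then the positivity of $y$, and the estimate along a path is the inequality
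$y_i(t+h)\geq y_j(t)$, which has no constant to track. Applying this to
frequencies rather than phases, and using~\eqref{eqn:identity}, removes the
need for the relative equilibrium of~\cite{main}.

\section{Conclusions}

For the bittide fluid model with admissible parameters, convergence of the
buffer occupancies follows from the monotonicity of the rescaled
frequencies. The steady-state formula is the limiting case of an identity
valid along the whole trajectory. As in~\cite{main}, the analysis does not
cover frame quantization or sampled control.

\end{document}
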